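\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\R}{\mathbb R}
\newcommand{\ess}{\sigma_{\mathrm{ess}}}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fV}{\mathfrak V}
\newcommand{\fK}{\mathfrak K}
\newcommand{\cD}{\mathcal D}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title[The essential spectrum of multiple CCA]{The essential spectrum of multiple canonical correlation analysis for elliptic diffusion-type processes}
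\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Canonical correlation analysis (CCA) of random curves is the spectral analysis of a normalized cross-covariance operator. This operator is usually assumed to be compact. We ask when it is, and what its spectrum looks like otherwise. We consider $L$ features that jointly form a process of diffusion type. The diffusion matrix is smooth, bounded and uniformly elliptic. The drift satisfies an exponential moment condition and may depend on the past and on latent variables. The initial law is comparable to a product measure. We prove two results about multiple kernel CCA:

(1) The operator is compact if and only if the features interact only through their drifts and initial values.

(2) If the volatility of each feature does not depend on the other features, the essential spectrum is the union over time of the spectra of operators built from the instantaneous correlations. These correlations may depend on the state of all features.

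The top of the essential spectrum is a floor to which the ordered canonical correlations decrease. In the setting of (2), we estimate this floor consistently from densely spaced, error-free repeated measures on strongly mixing units. If the instantaneous correlations are also constant, a complete system of canonical variables exists even without compactness. We also find the essential spectrum of multiple functional CCA, whose floor is never higher.
\end{abstract}

\maketitle

\section{Introduction}

Canonical correlation analysis (CCA) \cite{Hotelling} summarizes the dependence between sets of features by a few highly correlated scores. When each feature is a curve, the scores may be linear functionals of the curves (functional CCA) or nonlinear ones (kernel CCA). In both cases they are meant to be eigenfunctions of a normalized cross-covariance operator. If that operator is compact, the eigenfunctions exist and the canonical correlations decrease to zero. Otherwise the correlations decrease to the top of the essential spectrum, and eigenfunctions need not exist.

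G\'orecki, Krzy\'sko, Gnettner and Kokoszka \cite{GKGK} developed both approaches for $L\ge2$ features measured repeatedly over time. They regard compactness as unverifiable in practice and seek to replace it by an assumption of isolated eigenvalues. This raises two questions. For which random processes does compactness hold? When it fails, where is the essential spectrum, and hence which canonical correlations are isolated? We study these questions for processes of diffusion type.

\subsection*{A motivating example}
Suppose that each unit has a group label $Z=\pm1$ and two features
\[
X_l(t)=\mu Zt+W_l(t),\qquad t\in[0,1],\quad l=1,2,
\]
where $(W_1,W_2)$ is a Brownian motion, independent of $Z$, with unit variances and correlation $\theta\in(0,1)$. For large $\mu$, the scores $X_1(1)$ and $X_2(1)$ are highly correlated and separate the groups. Now record the increments over $T$ equal time steps. Any contrast of the increments, applied to both features, gives a pair of scores with correlation $\theta$. There are $T-1$ mutually independent pairs of this kind, and all are independent of $Z$. Thus common short-term shocks create an unlimited supply of canonical correlations equal to $\theta$, none of which says anything about the groups. The size of a canonical correlation should be judged against $\theta$ rather than against zero.

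This calculation works because the paths split into their endpoints and independent Gaussian bridges. No such splitting is available when the features act on each other nonlinearly, or when the correlation of the shocks depends on the state.

\subsection*{Connections to previous research}
The standard sufficient condition for compactness is finite mean square contingency \cite{Lancaster,Renyi}. Compactness underlies the consistency results of \cite{BF,FBG}. In functional CCA, conditions of Hilbert--Schmidt type are used in \cite{HMW} and, for several features, in the recent work \cite{YT}. Definitions that do not need compactness are given in \cite{Hannan,EH}. The rates in \cite[Theorem 1]{GKGK} are derived from a norm bound on the inverse square roots of the covariance operators. These operators are of trace class, so such a bound requires finite rank, and we do not use that theorem.

Exact results for nonlinear CCA of whole paths have relied on special structure. For Gaussian processes, the Hermite expansion reduces the problem to the linear one; see \cite{Janson} and, for several variables, \cite{GZ}. The closest work is that of Chang and Chen \cite{CC}, who use martingale representation to compute the maximal correlation between the two coordinate paths of a L\'evy process. We know of no earlier description of the essential spectrum that covers nonlinear diffusions.

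\subsection*{Contributions}
Under Assumptions \ref{a1} and \ref{a2} below, Theorem \ref{t:compact} gives a necessary and sufficient condition for compactness. Our main result, Theorem \ref{t:main}, identifies the whole essential spectrum of multiple kernel CCA when, in addition, the volatility of each feature does not depend on the other features. Example \ref{ex:vol} shows that this restriction cannot be omitted. Theorem \ref{t:lin} is the more elementary counterpart for functional CCA. Theorem \ref{t:est} uses the main result to estimate the top of the essential spectrum by a second kernel CCA, applied to increments.

The central step is Lemma \ref{l:stab}. It shows that the conditional expectation operators between the features of a driftless diffusion are limits \emph{in operator norm} of those of processes with piecewise constant correlations. This holds although the laws involved are typically mutually singular. Its proof adapts the classical device of freezing coefficients \cite{SV} to bilinear forms on path space. We also use Neveu's proof of hypercontractivity \cite{Neveu}. The form of Theorem \ref{t:main} was suggested by the HVZ theorems of quantum field theory \cite{DG}, in which essential spectrum arises when one particle escapes to infinity. Here an increment over a vanishing time interval plays the role of that particle.

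\subsection*{Organization of the paper}
Section \ref{s:k} treats multiple kernel CCA and Section \ref{s:f} multiple functional CCA. Section \ref{s:e} deals with estimation from repeated measures. Examples are given in Section \ref{s:x}, and Section \ref{s:c} concludes.

\section{Multiple kernel canonical correlation analysis for diffusion-type processes}\label{s:k}

An experimental unit is described by a process $X=(X_1,\ldots,X_L)$ on $[0,1]$, where $L\ge2$, $X_l(t)\in\R^{p_l}$ and $d=\sum_lp_l$. The symbol $X_l$ stands for the whole path of feature $l$. We write $L^2(X_l)$ for the square integrable functions of this path and $L_0^2(X_l)$ for the centered ones.

\begin{Definition}
The multiple kernel CCA operator is the bounded self-adjoint operator $\fC$ on $\bigoplus_lL_0^2(X_l)$ with quadratic form
\[
\langle g,\fC g\rangle=\sum_{i\ne j}\Cov\big(g_i(X_i),g_j(X_j)\big).
\]
The canonical correlations and their floor are
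\[
\rho_k=\sup_{\dim V=k}\ \min_{g\in V,\,\|g\|=1}\langle g,\fC g\rangle,\qquad \rho_*=\max\ess(\fC).
\]
\end{Definition}

The essential spectrum $\ess$ is the spectrum $\sigma$ with the isolated eigenvalues of finite multiplicity removed. By the min--max principle \cite[Section XIII.1]{RS}, $\rho_k\downarrow\rho_*$, and the $\rho_k$ exceeding $\rho_*$ are exactly the eigenvalues above the essential spectrum. The form vanishes on each summand $L_0^2(X_l)$, so $\rho_*\ge0$.

\begin{Remark}\label{r:kernel}
In \cite{GKGK} the operator has the blocks $\pmb C_{i,i}^{-1/2}\pmb C_{i,j}\pmb C_{j,j}^{-1/2}$, formed from covariance operators on reproducing kernel Hilbert spaces (RKHS). The isometries $\pmb C_{l,l}^{1/2}g\mapsto g(X_l)-\E g(X_l)$ identify it with $\fC$ whenever each RKHS is dense in $L^2(X_l)$. The Gaussian kernel $\exp(-\gamma\|x-y\|^2)$ on a separable Hilbert space has this property for every law $\pi$. Indeed, if $f\in L^2(\pi)$ is orthogonal to the RKHS, then the signed measure $e^{-\gamma\|x\|^2}f(x)\pi(dx)$ has zero Laplace transform, so $f=0$.
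\end{Remark}

Let $W$ be a standard $d$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$ and a probability $P$. Our model is
\begin{equation}\label{e:model}
dX(t)=b(t)\,dt+a(t,X(t))^{1/2}\,dW(t),\qquad t\in[0,1].
\end{equation}
The matrix $a$ is divided into blocks $a_{ij}$ of size $p_i\times p_j$.

\begin{Assumption}\label{a1}
The symmetric matrix function $a$ on $[0,1]\times\R^d$ is bounded, has bounded derivatives of all orders, and satisfies $a\ge\kappa I$ for some $\kappa>0$.
\end{Assumption}

This is the usual uniform ellipticity. It excludes perfectly correlated shocks.

\begin{Assumption}\label{a2}
The drift $b$ is progressively measurable, and $\E\exp(c\int_0^1|b|^2dt)<\infty$ for every $c>0$. The vector $X(0)$ is square integrable. With respect to some product $\pi_1\otimes\cdots\otimes\pi_L$ of probability measures, it has a density $\varpi$ that is bounded away from zero and infinity.
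\end{Assumption}

Every bounded drift and every deterministic starting point are allowed. The drift need not be smooth. It may depend on the past of all features and on unobserved variables, such as a group label, so $X$ need not be Markov.

\begin{Assumption}\label{a3}
For each $l$, the block $a_{ll}(t,x)$ depends on $x$ only through $x_l$.
\end{Assumption}

The path $X_l$ reveals $a_{ll}(t,X(t))$ through its quadratic variation. Assumption \ref{a3} prevents it from revealing the other features in this way. The blocks $a_{ij}$, $i\ne j$, may depend on all of $x$.

Put $S_l=a_{ll}^{1/2}$, $S=\operatorname{diag}(S_1,\ldots,S_L)$ and $R=S^{-1}aS^{-1}$. We call $R(t,x)$ the instantaneous correlation matrix.

\begin{Definition}
For $t\in[0,1]$, let $\fR_t$ be the self-adjoint operator on $\bigoplus_lL^2(X_l;\R^{p_l})$ with
\[
\langle h,\fR_th\rangle=\sum_{i\ne j}\E\big[h_i(X_i)^\top R_{ij}(t,X(t))\,h_j(X_j)\big].
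\]
The $h_l$ are functions of the whole paths and are not centered.
\end{Definition}

We can now state the results of this section.

\begin{Theorem}\label{t:compact}
Under Assumptions \ref{a1} and \ref{a2}, the following are equivalent:
\begin{enumerate}
\item[(i)] $\fC$ is compact;
\item[(ii)] $\fC$ is a Hilbert--Schmidt operator;
\item[(iii)] $a_{ij}\equiv0$ for all $i\ne j$, and Assumption \ref{a3} holds.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{t:main}
Under Assumptions \ref{a1}--\ref{a3}, the map $t\mapsto\fR_t$ is continuous in operator norm, and
\[
\ess(\fC)=\bigcup_{t\in[0,1]}\sigma(\fR_t).
\]
In particular, with $h_l$ ranging over $L^2(X_l;\R^{p_l})$,
\begin{equation}\label{e:floor}
\rho_*=\max_{t\in[0,1]}\ \sup_{h\ne0}\ \frac{\sum_{i\ne j}\E[h_i^\top a_{ij}(t,X(t))h_j]}{\sum_l\E[h_l^\top a_{ll}(t,X(t))h_l]}.
\end{equation}
\end{Theorem}

\begin{Corollary}\label{c:const}
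Let Assumptions \ref{a1}--\ref{a3} hold and let $R$ be constant. Then $\rho_*=\lambda_{\max}(R)-1$, whatever the drift. The spectrum of $\fC$ is countable, and $\fC$ has an orthonormal basis of eigenfunctions. For two scalar features with $R_{12}=\theta$,
\[
\ess(\fC)=\theta\cdot\big(\sigma(\fC)\cup\{-1,1\}\big).
\]
\end{Corollary}

\subsection{Removal of the drift and proof of Theorem \ref{t:compact}}\label{ss:drift}
Let $\mathcal E$ be the stochastic exponential of $-\int(a^{-1/2}b)^\top dW$ at time $1$. By Assumption \ref{a2} and the Cauchy--Schwarz inequality, all real powers of $\mathcal E$ are integrable. Define $dQ=\varpi(X(0))^{-1}\mathcal E\,dP$. By Girsanov's theorem, under $Q$ the process $X$ solves \eqref{e:model} with zero drift and another Brownian motion. The $X_l(0)$ are independent under $Q$, with laws $\pi_l$. Set
\begin{equation}\label{e:w}
D=\frac{dP}{dQ},\qquad D_l=\E_Q[D\mid X_l],\qquad w^P_{ij}=\frac{D}{\sqrt{D_iD_j}}.
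\end{equation}
All real powers of $D$ are $Q$-integrable, and by Jensen's inequality so are those of $D_l$. Hence $w^P_{ij}$ has moments of all orders. The map $g_l\mapsto f_l=D_l^{1/2}g_l$ is unitary from $L^2(X_l)$ under $P$ onto $L^2(X_l)$ under $Q$, and for bounded $Y$,
\begin{equation}\label{e:unitary}
\E_P[Yg_ig_j]=\E_Q[w^P_{ij}Yf_if_j].
\end{equation}

For a process $M$ and a fixed $t<1$, write $I_\tau M=\tau^{-1/2}(M(t+\tau)-M(t))$.

\begin{Lemma}\label{l:weak}
Let $M,N$ be continuous martingales whose quadratic variations have bounded densities. Suppose $d\langle M,N\rangle=\Lambda(s)\,ds$ with $\Lambda$ right-continuous. Then, as $\tau\downarrow0$, $I_\tau M\to0$ and $I_\tau M\,I_\tau N\to\Lambda(t)$ weakly in $L^2$.
\end{Lemma}

\begin{proof}
Let $Y_\tau$ be either $I_\tau M$ or $I_\tau M\,I_\tau N-\tau^{-1}\int_t^{t+\tau}\Lambda$. By the Burkholder--Davis--Gundy inequality, $(Y_\tau)$ is bounded in $L^2$. The process $\tau^cY_\tau$ is a martingale, with $c=1/2$ or $c=1$ respectively. Hence $\E Y_\tau Y_{\tau'}=(\tau'/\tau)^c\E Y_{\tau'}^2\to0$ as $\tau'\downarrow0$. It follows that $\E YY_{\tau'}\to0$ for every $Y$ in the closed span of the family, and therefore for every $Y\in L^2$. Finally, $\tau^{-1}\int_t^{t+\tau}\Lambda\to\Lambda(t)$ boundedly.
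\end{proof}

\begin{proof}[Proof of Theorem \ref{t:compact}]
Assume (iii). Under $Q$, the features solve separate equations with independent initial values and independent Brownian motions, so they are independent. By \eqref{e:unitary}, the form $\E_P[g_ig_j]$ has the square integrable kernel $\E_Q[w^P_{ij}\mid X_i,X_j]$. This gives (ii), which implies (i).

Assume (i) and fix $i\ne j$. Let $F,G$ be smooth functions of $(t,x)$ with bounded derivatives. Suppose that the process $U(t)=F(t,X(t))$ is a function of $X_i$, and that $V(t)=G(t,X(t))$ is a function of $X_j$. The drifts contribute $o(1)$ in $L^2$ to $I_\tau U$ and $I_\tau V$, because $\tau^{-1}\E(\int_t^{t+\tau}|b|)^2\le\E\int_t^{t+\tau}|b|^2\to0$. For bounded $f(X_i)$ and $g(X_j)$, Lemma \ref{l:weak} shows that $fI_\tau U$ and $gI_\tau V$ tend weakly to zero, while
\[
\E[fI_\tau U\cdot gI_\tau V]\to\E[fg\,\Lambda(t,X(t))],\qquad\Lambda=\nabla F^\top a\nabla G.
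\]
By compactness the limit is zero. The variable $\Lambda(t,X(t))$ is the derivative of $\langle U,V\rangle$, so it is a function of $(X_i,X_j)$. It therefore vanishes almost surely. For $t>0$, the law of $X(t)$ has full support under $Q$ by ellipticity, and hence also under $P$. Thus $\Lambda\equiv0$.

Taking for $F$ and $G$ coordinates of $x_i$ and $x_j$ shows that $a$ is block diagonal. Next take for $F$ an entry of $a_{ii}$, which is allowed because $a_{ii}(t,X(t))$ is the derivative of $\langle X_i\rangle$. Letting $G$ run through the coordinates of $x_j$ gives $a_{jj}\nabla_{x_j}F=0$. So $a_{ii}$ does not depend on $x_j$.
\end{proof}

\subsection{Stability in operator norm}
Assumptions \ref{a1}--\ref{a3} are in force for the rest of this section. The matrix $R$ is uniformly positive definite and has identity diagonal blocks. Hence there is $r\in(0,1)$ with $\|R_{ij}\|\le r$ for $i\ne j$. Put $q=2/(1-r)$.

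\begin{Definition}
A coupling is a filtered probability space carrying independent $\mathcal F_0$-measurable vectors $X_l(0)\sim\pi_l$ and standard $p_l$-dimensional $(\mathcal F_t)$-Brownian motions $B_l$, such that $d\langle B_i,B_j\rangle=\Gamma_{ij}(t)\,dt$. Here $\Gamma$ is adapted and right-continuous, and $\|\Gamma_{ij}\|\le r$ for $i\ne j$. In a coupling, $X_l$ denotes the strong solution of $dX_l=S_l(t,X_l(t))\,dB_l$.
\end{Definition}

The measure $Q$ defines a coupling, with $B=\int S^{-1}dX$ and $\Gamma(t)=R(t,X(t))$. The law of $(X_l,B_l)$ is the same in all couplings. We denote the resulting common space $L^2(X_l)$ by $\mathcal G_l$. The processes $X_l$ and $(X_l(0),B_l)$ generate the same filtration. Hence each $f\in\mathcal G_l$ is the terminal value of a martingale
\begin{equation}\label{e:rep}
f_s=f_0+\int_0^s\phi_v^\top dB_l(v),\qquad\|f\|^2=\|f_0\|^2+\int_0^1\|\phi_v\|^2dv,
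\end{equation}
where $f_0$ and $\phi$ are adapted functionals of $X_l$ that do not depend on the coupling.

\begin{Lemma}\label{l:hyper}
In every coupling, $\E|wfg|\le\|w\|_q\|f\|_2\|g\|_2$ for $f\in\mathcal G_i$, $g\in\mathcal G_j$, $i\ne j$, and any random variable $w$.
\end{Lemma}

\begin{proof}
We follow \cite{Neveu}. First let $f,g$ be positive and bounded away from zero and infinity. Let $M,N$ be the martingales \eqref{e:rep} with terminal values $f^{1+r},g^{1+r}$, and write $dM=M\phi^\top dB_i$ and $dN=N\psi^\top dB_j$. With $c=1/(1+r)$, the drift of $(MN)^c$ is
\[
c^2(MN)^c\Big(\phi^\top\Gamma_{ij}\psi-\frac r2|\phi|^2-\frac r2|\psi|^2\Big)\le0.
\]
As $M_0$ and $N_0$ are independent, $\E fg\le\E M_0^c\,\E N_0^c\le\|f\|_{1+r}\|g\|_{1+r}$. This extends to all nonnegative $f,g$ by truncation. Applying it to $|f|^{2c}$ and $|g|^{2c}$ gives $\|fg\|_{2c}\le\|f\|_2\|g\|_2$. The exponent conjugate to $2c$ is $q$.
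\end{proof}

\begin{Lemma}\label{l:stab}
Let $Q_m$ be couplings with $\eta_m=\sup_{t<1}\|\Gamma(t)-R(t,X(t))\|_{L^q(Q_m)}\to0$. Then, for $i\ne j$,
\[
\sup\big\{|\E_Qfg-\E_{Q_m}fg|:\ f\in\mathcal G_i,\ g\in\mathcal G_j,\ \|f\|,\|g\|\le1\big\}\to0.
\]
\end{Lemma}

\begin{proof}
Take $(i,j)=(1,2)$. For a bounded complex matrix function $F$ on $\R^d$, put
\[
\cD_t(F)=\sup\big|(\E_Q-\E_{Q_m})[f^\top F(X(t))g]\big|.
\]
The supremum is over complex vector-valued $f$ and $g$ of $L^2$-norm at most one that depend only on $X_1|_{[0,t]}$ and $X_2|_{[0,t]}$, respectively. We must show that $\cD_1(1)\to0$. For a constant matrix $A$ and scalar $F$, the singular value decomposition gives $\cD_t(AF)\le\|A\|\cD_t(F)$.

\emph{Step 1: localization.} Choose a smooth $\chi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. For $\delta\in(0,1]$ and $z\in\delta\mathbb Z^d$, let $\chi_z(x)=\chi((x-z)/\delta)$. Write $e_\xi(x)=\exp(\mathrm i\,\xi^\top x)$ for $\xi\in\R^d$. For $\mu\ge1$, define
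\[
\Theta=\sup_{t,z,\xi}e^{-\mu t}\cD_t(\chi_ze_\xi)\le2.
\]
We shall bound $\Theta$ by a fraction of itself plus a multiple of $\eta_m$. Constants $C$ depend only on $a$ and the cutoff functions, and constants $C_\delta$ may also depend on $\delta$.

For a smooth matrix function $F$, we have $F(x)=F(z)+G((x-z)/\delta)$ on the support of $\chi_z$. Here $G(y)=\tilde\chi(y)(F(z+\delta y)-F(z))$, and $\tilde\chi$ is a fixed smooth cutoff equal to one on $[-1,1]^d$. The Fourier transform of $G$ has $L^1$-norm at most $C\|G\|_{C^{d+1}}\le C\delta\|F\|_{C^{d+1}}$. Fourier inversion therefore gives, for all $s$ and $\xi$,
\begin{equation}\label{e:m1}
\cD_s(F\chi_ze_\xi)\le\big(\|F(z)\|+C\delta\|F\|_{C^{d+1}}\big)e^{\mu s}\Theta.
\end{equation}
Let $\partial$ be a partial derivative of order one or two. Then $F\partial\chi_z=\sum_{z'}(F\partial\chi_z)\chi_{z'}$, with a bounded number of nonzero terms. So \eqref{e:m1} also gives
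\begin{equation}\label{e:m2}
\cD_s(F\,\partial\chi_z\,e_\xi)\le C_\delta\|F\|_{C^{d+1}}e^{\mu s}\Theta.
\end{equation}

\emph{Step 2: change of frequency.} Fix $t,z,\xi$ and let $a_0=a(t,z)$. As $a_0$ is positive definite, there is $\zeta\in\R^d$ with
\begin{equation}\label{e:zeta}
\zeta_l=\xi_l\quad(l\ge3),\qquad(a_0\zeta)_1=0,\quad(a_0\zeta)_2=0.
\end{equation}
The factor $e_{\xi-\zeta}(X(t))$ is a function of $X_1(t)$ times a function of $X_2(t)$, both of modulus one. These can be absorbed into $f$ and $g$, so $\cD_t(\chi_ze_\xi)=\cD_t(\chi_ze_\zeta)$. Put
\[
\beta=\tfrac12\zeta^\top a_0\zeta\ge\tfrac\kappa2|\zeta|^2,\qquad u(s,x)=e^{-\beta(t-s)}\chi_z(x)e_\zeta(x),
\]
and write $v=t-s$.

\emph{Step 3: It\^o's formula.} Let $f,g$ be scalar functions admissible in $\cD_t$, with martingales $f_s,g_s$ and integrands $\phi,\psi$ as in \eqref{e:rep}. Applying It\^o's formula to $f_sg_su(s,X(s))$, we get
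\begin{equation}\label{e:ito}
\begin{split}
\E_Q[fg\,u(t,X(t))]={}&\E_Q[f_0g_0u(0,X(0))]\\
&+\int_0^t\E_Q\big[\phi_s^\top F_0\psi_s+g_s\phi_s^\top F_1+f_s\psi_s^\top F_2+f_sg_sF_3\big]ds,
\end{split}
\end{equation}
where the following coefficients are evaluated at $(s,X(s))$:
\[
F_0=R_{12}u,\qquad F_l=S_l^{-1}(a\nabla u)_l\quad(l=1,2),\qquad F_3=\partial_su+\tfrac12\tr(a\nabla^2u).
\]
The local martingale part has mean zero, because $\sup_s|f_sg_s|$ and the total variation of the drift are integrable.

The same identity holds under $Q_m$, with the same initial term, but with $R$ replaced by $\Gamma$ and $a$ by $S\Gamma S$. This replacement changes $F_0$, $F_l$ and $F_3$ by at most $\|\Gamma-R\|$ times
\[
1,\qquad C_\delta(1+|\zeta|)e^{-\beta v},\qquad C_\delta(1+|\zeta|)^2e^{-\beta v},
\]
respectively. We have $\int_0^1(1+|\zeta|)^2e^{-\beta v}dv\le C$. By Lemma \ref{l:hyper} and the Cauchy--Schwarz inequality in $s$, formula \eqref{e:ito} therefore holds under $Q_m$ with the original coefficients, up to an error of at most $C_\delta\eta_m$.

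\emph{Step 4: contraction.} By \eqref{e:zeta} and the choice of $\beta$,
\begin{align*}
F_l&=e^{-\beta v}e_\zeta\big[\mathrm i\,S_l^{-1}((a-a_0)\zeta)_l\,\chi_z+S_l^{-1}(a\nabla\chi_z)_l\big],\qquad l=1,2,\\
F_3&=e^{-\beta v}e_\zeta\big[\tfrac12\zeta^\top(a_0-a)\zeta\,\chi_z+\mathrm i\,\zeta^\top a\nabla\chi_z+\tfrac12\tr(a\nabla^2\chi_z)\big].
\end{align*}
Since $\|a(s,z)-a_0\|\le Cv$, the bounds \eqref{e:m1} and \eqref{e:m2} give
\begin{align*}
e^{-\mu t}\cD_s(F_0)&\le(r+C\delta)\Theta,\\
e^{-\mu t}\big(\cD_s(F_1)+\cD_s(F_2^\top)\big)&\le e^{-(\beta+\mu)v}\big[C(\delta+v)|\zeta|+C_\delta\big]\Theta,\\
e^{-\mu t}\cD_s(F_3)&\le e^{-(\beta+\mu)v}\big[C(\delta+v)|\zeta|^2+C_\delta(1+|\zeta|)\big]\Theta.
\end{align*}
Because $|\zeta|^2\le2\beta/\kappa$, the $L^2(dv)$-norm of the second bound and the $L^1(dv)$-norm of the third are at most $(C\delta+C_\delta\mu^{-1/2})\Theta$. Subtract the two versions of \eqref{e:ito}. Use $\|f_s\|,\|g_s\|\le1$ and $\int\|\phi_s\|^2ds,\int\|\psi_s\|^2ds\le1$, and take the supremum over $f,g,t,z,\xi$. The result is
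\[
\Theta\le\big(r+C\delta+C_\delta\mu^{-1/2}\big)\Theta+C_\delta\eta_m.
\]
Choose first $\delta$ and then $\mu$, independently of $m$, so that the bracket is less than one. Then $\Theta=O(\eta_m)$.

Finally, let $\chi^N=\sum_{|z|\le N}\chi_z$. For fixed $N$, we have $\cD_1(\chi^N)=O(\eta_m)$. The laws of the $X_l(1)$ do not depend on the coupling, so $\|1-\chi^N(X(1))\|_q\to0$ as $N\to\infty$, uniformly over couplings. By Lemma \ref{l:hyper}, $\cD_1(1-\chi^N)\to0$ uniformly in $m$. Hence $\cD_1(1)\to0$.
\end{proof}

\subsection{Piecewise constant correlations}
A \emph{weight} is a family $w=(w_{ij})_{i\ne j}$ of random $k_i\times k_j$ matrices in $L^q$ with $w_{ji}=w_{ij}^\top$. In a coupling $Q'$, it defines a self-adjoint operator on $\bigoplus_l\mathcal G_l\otimes\R^{k_l}$ by
\[
\langle f,\fV_{Q'}[w]f\rangle=\sum_{i\ne j}\E_{Q'}[f_i^\top w_{ij}f_j].
\]
By Lemma \ref{l:hyper},
\begin{equation}\label{e:bound}
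\|\fV_{Q'}[w]\|\le(L-1)\max_{i\ne j}\|w_{ij}\|_q.
\end{equation}
Tensor products of weights are taken blockwise: $(w\otimes w')_{ij}=w_{ij}\otimes w'_{ij}$.

We now construct couplings whose spectra can be analyzed directly. Let $m$ be a power of two and $t_c=c/m$. Take $X(0)\sim\bigotimes_l\pi_l$ and an independent standard Brownian motion $W'$ in $\R^d$. Starting from $\widetilde X(0)=X(0)$ and $B(0)=0$, define for $c=0,\ldots,m-1$
\begin{gather*}
\Gamma_c=R(t_c,\widetilde X(t_c)),\qquad B(t)=B(t_c)+\Gamma_c^{1/2}(W'(t)-W'(t_c)),\quad t\in[t_c,t_{c+1}],\\
\widetilde X_l(t_{c+1})=\widetilde X_l(t_c)+S_l(t_c,\widetilde X_l(t_c))\,(B_l(t_{c+1})-B_l(t_c)).
\end{gather*}
This is a coupling, denoted by $Q_m$ from now on, with $\Gamma(t)=\Gamma_c$ on $[t_c,t_{c+1})$. The sequence $\widetilde X_l$ is the Euler scheme for $X_l$. For bounded Lipschitz coefficients, its $L^q$ error is $O(m^{-1/2})$; see \cite{KP}. Hence $\eta_m=O(m^{-1/2})$, and Lemma \ref{l:stab} applies. We call $\Xi_l=(X_l(0),B_l(t_1),\ldots,B_l(t_m))$ the skeleton of feature $l$. Each $\Gamma_c$ is a function of $\Xi=(\Xi_1,\ldots,\Xi_L)$.

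\begin{Lemma}\label{l:euler}
If the weight $w$ is a bounded function of $\Xi$, then
\[
\ess(\fV_{Q_m}[w])=\bigcup_{c=0}^{m-1}\sigma(\fV_{Q_m}[w\otimes\Gamma_c]).
\]
\end{Lemma}

\begin{proof}
For any such weight, let $\fK[w]$ be the compression of $\fV_{Q_m}[w]$ to functions of the skeletons. This operator is compact. Indeed, the $\Gamma_c$ are nonsingular, so $(\Xi_i,\Xi_j)$ has a density $p$ with respect to the product of its marginals. The weight $w_{ij}1_{\{p\le N\}}$ gives an integral operator with bounded kernel. It tends to $w_{ij}$ in $L^q$ as $N\to\infty$, so \eqref{e:bound} gives compactness.

Expand the bridge of $B_l$ over $[t_c,t_{c+1}]$ in its sine series. Denote the standardized coefficients by $G_{l,c,\nu}\in\R^{p_l}$, $\nu\ge1$. Together with $\Xi_l$, they generate the same $\sigma$-field as $X_l$. The bridges of $W'$ are independent of $\Xi$. Hence, given $\Xi$, the vectors $(G_{1,c,\nu},\ldots,G_{L,c,\nu})$ are independent with laws $N(0,\Gamma_c)$.

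We use the Hermite expansion \cite[Chapter 4]{Janson}. It identifies the $L^2$ space of a standard normal vector in $\R^p$ with $\bigoplus_{k\ge0}\Sym^k(\R^p)$, the sum of the spaces of symmetric tensors. For two jointly Gaussian standard vectors with cross-covariance $A$, components of different degrees are orthogonal. Components of degree $k$ are paired by $\Sym^k(A)$, the restriction of $A^{\otimes k}$ to symmetric tensors. Applying this conditionally on $\Xi$, for all $(c,\nu)$, we obtain the unitary equivalence
\begin{equation}\label{e:sum}
\fV_{Q_m}[w]\cong\bigoplus_\alpha\fK[w\otimes\Gamma^{\alpha}],\qquad\Gamma^\alpha_{ij}=\bigotimes_{c,\nu}\Sym^{\alpha_{c,\nu}}\big((\Gamma_c)_{ij}\big).
\end{equation}
Here $\alpha$ runs over the finitely supported arrays of nonnegative integers.

All summands are compact and act on spaces of infinite dimension. Shifting the index $\nu$ shows that each summand with $\alpha\ne0$ occurs infinitely often, up to unitary equivalence. Therefore $\ess(\fV_{Q_m}[w])$ is the closure of $\bigcup_{\alpha\ne0}\sigma(\fK[w\otimes\Gamma^\alpha])$.

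By \eqref{e:sum} applied to $w\otimes\Gamma_c$, the spectrum of $\fV_{Q_m}[w\otimes\Gamma_c]$ is the closure of $\bigcup_\alpha\sigma(\fK[w\otimes\Gamma_c\otimes\Gamma^\alpha])$. Up to the order of the factors, $\Gamma_c\otimes\Gamma^\alpha=\Gamma^{\alpha'}$, where $\alpha'\ne0$ arises from $\alpha$ by placing a $1$ at an unused position $(c,\nu)$. This proves the inclusion $\supset$.

Conversely, let $\alpha_{c,\nu}=k\ge1$, and let $\alpha''$ arise by lowering this entry by one. The inclusions $\Sym^k(\R^{p_l})\subset\R^{p_l}\otimes\Sym^{k-1}(\R^{p_l})$ exhibit $\fK[w\otimes\Gamma^\alpha]$ as the restriction of the self-adjoint operator $\fK[w\otimes\Gamma_c\otimes\Gamma^{\alpha''}]$ to an invariant subspace. This proves the inclusion $\subset$.
\end{proof}

\subsection{Proofs of Theorem \ref{t:main} and Corollary \ref{c:const}}

\begin{Lemma}\label{l:symbol}
Let $Q',Q''$ be couplings with correlation processes $\Gamma',\Gamma''$ and weights $w',w''$ of the same sizes. For every $t<1$,
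\[
\big\|\fV_{Q'}[w'\otimes\Gamma'(t)]-\fV_{Q''}[w''\otimes\Gamma''(t)]\big\|\le\big\|\fV_{Q'}[w']-\fV_{Q''}[w'']\big\|.
\]
\end{Lemma}

\begin{proof}
Let $f_l$ be a bounded function of $X_l$ with values in $\R^{k_l}\otimes\R^{p_l}$, viewed as a $k_l\times p_l$ matrix. Put $f_l^\tau=f_l\,I_\tau B_l\in\mathcal G_l\otimes\R^{k_l}$. Since $q\ge2$, Lemma \ref{l:weak} gives
\[
\|f^\tau\|\to\|f\|,\qquad\langle f^\tau,\fV_{Q'}[w']f^\tau\rangle\to\langle f,\fV_{Q'}[w'\otimes\Gamma'(t)]f\rangle,
\]
and likewise for $Q''$. Bounded $f$ are dense, and the norm of a self-adjoint operator is the supremum of the modulus of its form on the unit sphere. The claim follows.
\end{proof}

\begin{Proposition}\label{p:general}
For every weight $w$ in the coupling $Q$, the map $t\mapsto\fV_Q[w\otimes R(t,X(t))]$ is norm continuous, and
\[
\ess(\fV_Q[w])=\bigcup_{t\in[0,1]}\sigma\big(\fV_Q[w\otimes R(t,X(t))]\big).
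\]
\end{Proposition}

\begin{proof}
Recall that for two bounded self-adjoint operators, the Hausdorff distance between the spectra is at most the norm of the difference. The same is true of the essential spectra. Continuity in $t$ follows from \eqref{e:bound} and dominated convergence. Hence the union over $[0,1]$ is closed, and the union over $[0,1)$ is dense in it.

Let $\varepsilon>0$. The operator $\fV_Q[w]$ does not change if $w_{ij}$ is replaced by $\E_Q[w_{ij}\mid X_i,X_j]$. The dyadic skeletons generate the $\sigma$-fields of the paths. So this conditional expectation can be approximated in $L^q$ by a finite sum $w'_{ij}$ of terms $A\,\varphi(\Xi_i)\varphi'(\Xi_j)$. Here $A$ is a constant matrix, $\varphi,\varphi'$ are bounded, and the skeletons have a fixed order $m_0$. By \eqref{e:bound}, we can choose such a weight $w'$ with $\|\fV_Q[w]-\fV_Q[w']\|<\varepsilon$.

The weight $w'$ is defined in every coupling. Absorbing $\varphi$ and $\varphi'$ into $f$ and $g$ in Lemma \ref{l:stab}, we see that $\fV_{Q_m}[w']\to\fV_Q[w']$ in norm. Thus $\|\fV_Q[w]-\fV_{Q_m}[w']\|<\varepsilon$ for some $m\ge m_0$. By Lemma \ref{l:symbol},
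\[
\big\|\fV_Q[w\otimes R(t,X(t))]-\fV_{Q_m}[w'\otimes\Gamma_c]\big\|<\varepsilon,\qquad t\in[t_c,t_{c+1}).
\]
Lemma \ref{l:euler} applies to $w'$. It follows that the two closed sets in the assertion are at Hausdorff distance at most $2\varepsilon$. As $\varepsilon$ is arbitrary, they are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $\fC^+$ be the operator on $\bigoplus_lL^2(X_l)$ with form $\sum_{i\ne j}\E_P[g_ig_j]$. It is the direct sum of $\fC$ and the $L\times L$ matrix $\pmb1\pmb1^\top-I$, which acts on the constants. So $\ess(\fC^+)=\ess(\fC)$. By \eqref{e:unitary}, with the weight from \eqref{e:w},
\[
\fC^+\cong\fV_Q[w^P],\qquad\fR_t\cong\fV_Q[w^P\otimes R(t,X(t))],
\]
through unitary maps that do not depend on $t$. Now apply Proposition \ref{p:general}. Formula \eqref{e:floor} follows on replacing $h_l$ by $S_l(t,X_l(t))h_l$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:const}]
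We have $\langle h,\fR_th\rangle=\E[h^\top(R-I)h]\le(\lambda_{\max}(R)-1)\|h\|^2$, with equality for a constant eigenvector. This gives $\rho_*$.

Let $\mathfrak A_k=\fV_Q[w^P\otimes R^{\otimes k}]$ for $k\ge0$. Proposition \ref{p:general} gives $\ess(\mathfrak A_k)=\sigma(\mathfrak A_{k+1})$, and \eqref{e:bound} gives $\|\mathfrak A_k\|=O(r^k)$. Hence every nonzero point of $\sigma(\mathfrak A_0)$ lies in one of the countable sets $\sigma(\mathfrak A_k)\setminus\ess(\mathfrak A_k)$. A self-adjoint operator with countable spectrum has a purely atomic spectral measure, and thus a basis of eigenfunctions. For two scalar features, $\fR_t=\theta\fC^+$ and $\sigma(\fC^+)=\sigma(\fC)\cup\{-1,1\}$.
\end{proof}

\begin{Remark}
The operator $\fC$ depends only on the $\sigma$-fields generated by the features. Theorems \ref{t:compact} and \ref{t:main} therefore also describe smooth curves obtained from the $X_l$ by injective measurable maps, such as repeated integration. Injective smoothing does not remove the floor.
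\end{Remark}

\section{Multiple functional CCA}\label{s:f}

Functional CCA admits only the scores $\int_0^1u_l(t)^\top X_l(t)\,dt$. After centering, their closure is the closed span $\mathcal H_l$ of the coordinates of $X_l(t)-\E X_l(t)$, $t\in[0,1]$. Let $\fC^F$ be the compression of $\fC$ to $\bigoplus_l\mathcal H_l$, with canonical correlations $\rho_k^F$ and floor $\rho_*^F$. By the min--max principle, $\rho_k^F\le\rho_k$ and $\rho_*^F\le\rho_*$. Put $\bar a(t)=\E a(t,X(t))$, and form $\bar S(t)$ and $\bar R(t)$ from $\bar a(t)$ in the same way as $S$ and $R$ were formed from $a$.

\begin{Theorem}\label{t:lin}
Under Assumptions \ref{a1} and \ref{a2},
\[
\ess(\fC^F)=\bigcup_{t\in[0,1]}\sigma(\bar R(t)-I).
\]
In particular, $\rho_*^F$ equals the right-hand side of \eqref{e:floor} with the $h_l$ restricted to constant vectors.
\end{Theorem}

\begin{proof}
Define $J_l:L^2([0,1];\R^{p_l})\to\mathcal H_l$ by $J_lu=\int u^\top dX_l-\E\int u^\top dX_l$, and regard it also as a map into $L^2(P)$. Its drift part is a Hilbert--Schmidt operator, since $\E\int|b|^2<\infty$. By the It\^o isometry, $J_i^*J_j$ is multiplication by $\bar a_{ij}(t)$ plus a compact operator. As $\bar a_{ll}\ge\kappa I$, the map $J_l$ has closed range and finite-dimensional kernel. The range contains all centered increments, so its codimension in $\mathcal H_l$ is at most $p_l$.

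Thus $J=\bigoplus_lJ_l$ is a Fredholm operator into $\bigoplus_l\mathcal H_l$. Consequently $\rho\notin\ess(\fC^F)$ if and only if $J^*(\fC^F-\rho)J$ is Fredholm. Up to a compact operator, the latter is multiplication by the continuous matrix function $\bar S(t)(\bar R(t)-(1+\rho)I)\bar S(t)$. Such a multiplication is Fredholm exactly when the matrix is invertible for every $t$.
\end{proof}

If $a$ does not depend on $x$, the two approaches therefore have the same floor, $\max_t\lambda_{\max}(R(t))-1$, however nonlinear the drift is. Example \ref{ex:band} shows that the floors can differ otherwise.

\section{Estimation from repeated measures data}\label{s:e}

We observe units $X^{(1)},\ldots,X^{(n)}$ at the times $t_c=c/T$, $c=0,\ldots,T$. Write $\Delta_cX=X(t_{c+1})-X(t_c)$. Let $\bar X_l$ be the step function equal to $X_l(t_c)$ on $[t_c,t_{c+1})$. Both estimators below are based on a quotient of the form
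\begin{equation}\label{e:quot}
\frac{\sum_{i\ne j}[g_i,g_j]_n}{\sum_l\big([g_l,g_l]_n+\epsilon_n\|g_l\|^2\big)},
\end{equation}
where $\|g_l\|$ is an RKHS norm.

For the canonical correlations, $g_l$ belongs to the RKHS of a fixed Gaussian kernel on $L^2([0,1];\R^{p_l})$. The bracket $[g_i,g_j]_n$ is the sample covariance of $g_i(\bar X_i)$ and $g_j(\bar X_j)$. Let $\widehat\rho_k$ be the $k$th max--min value of \eqref{e:quot}. This is the estimator of \cite{GKGK}, with the squared Frobenius norm of the data blocks divided by $T$.

For the floor, we use $\R^{p_l}$-valued functions $h_l$ whose coordinates belong to the RKHS of a fixed Gaussian kernel on $\R\times L^2([0,1];\R^{p_l})$. The bracket is now
\[
[h_i,h_j]_n=\frac1n\sum_{k=1}^n\sum_{c=0}^{T-1}\Big(h_i(t_c,\bar X_i^{(k)})^\top\Delta_cX_i^{(k)}\Big)\Big(h_j(t_c,\bar X_j^{(k)})^\top\Delta_cX_j^{(k)}\Big).
\]
Let $\widehat\rho_*$ be the maximum of \eqref{e:quot} for this choice. It is computed by an uncentered multiple kernel CCA with $nT$ observations.

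\begin{Assumption}\label{a4}
The units form a stationary sequence of copies of $X$ whose strong mixing coefficients satisfy $\sum_k\alpha(k)^{1/2}<\infty$. Moreover, $T=T_n$, $0<\epsilon_n\to0$ and $\epsilon_n^2\min(n,T_n)\to\infty$.
\end{Assumption}

Independent units are a special case. No relation between the growth of $n$ and that of $T$ is required.

\begin{Theorem}\label{t:est}
Under Assumptions \ref{a1}--\ref{a4}, $\widehat\rho_*\to\rho_*$ and $\widehat\rho_k\to\rho_k$ in probability, for every $k$. Consequently, if $\tau>0$ and $\rho_*+\tau$ is not an eigenvalue of $\fC$, then with probability tending to one, $\#\{k:\widehat\rho_k>\widehat\rho_*+\tau\}$ equals the number of eigenvalues of $\fC$ above $\rho_*+\tau$, counted with multiplicity.
\end{Theorem}

\begin{proof}
We begin with a standard min--max argument. Let $J$ be a bounded operator with dense range between Hilbert spaces. Let $\mathfrak A$ be bounded and self-adjoint on the target space, with max--min values $\lambda_k\ge0$. Suppose that self-adjoint $\widehat A,\widehat B$ satisfy
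\begin{equation}\label{e:approx}
\|\widehat A-J^*\mathfrak AJ\|+\|\widehat B-J^*J\|=o_P(\epsilon_n).
\end{equation}
Then, uniformly in $g\ne0$,
\[
\frac{\langle g,\widehat Ag\rangle}{\langle g,(\widehat B+\epsilon_n)g\rangle}=\frac{\langle Jg,\mathfrak AJg\rangle}{\|Jg\|^2+\epsilon_n\|g\|^2}+o_P(1).
\]
If the quotient on the right is positive on a subspace, then $J$ is injective there, and dropping $\epsilon_n$ increases the quotient. So its $k$th max--min value is at most $\lambda_k$. By density, there are fixed $k$-dimensional subspaces on which $J$ is injective and the minimum of the quotient without $\epsilon_n$ is arbitrarily close to $\lambda_k$. Hence the $k$th max--min value of the left side tends to $\lambda_k$.

For $\widehat\rho_k$, take $\mathfrak A=\fC$ and $(Jg)_l=g_l(X_l)-\E g_l(X_l)$. For $\widehat\rho_*$, take
\[
\mathfrak A=\int_{[0,1]}^\oplus\fR_t\,dt,\qquad(Jh)_l(t)=S_l(t,X_l(t))\,h_l(t,X_l).
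\]
Then $\lambda_1=\rho_*$ by Theorem \ref{t:main}. In both cases $J$ has dense range by Remark \ref{r:kernel}, since $S_l$ and $S_l^{-1}$ are bounded. It remains to show that the errors in \eqref{e:approx} are $O_P(n^{-1/2}+T^{-1/2})$.

Consider $\widehat\rho_*$. The feature map $\Phi$ of a Gaussian kernel is Lipschitz and has norm one. As an element of a Hilbert tensor product, the form $[h_i,h_j]_n$ is the sample mean of copies of
\[
Y=\sum_c\bar F(t_c)\otimes\Delta_cX_i\,\Delta_cX_j^\top,\qquad\bar F(t)=\Phi(t,\bar X_i)\otimes\Phi(t,\bar X_j).
\]
Its target is $\E\int_0^1F(t)\otimes a_{ij}(t,X(t))\,dt$, where $F$ is defined with $X$ in place of $\bar X$. The variable $\|Y\|\le\sum_c|\Delta_cX|^2$ has a fourth moment bounded in $T$. Centered Hilbert space valued variables whose $\sigma$-fields have mixing coefficient $\alpha$ satisfy $|\E\langle U,V\rangle|\le C\alpha^{1/2}\|U\|_4\|V\|_4$; see \cite{DP}. Hence the sample mean is within $O_P(n^{-1/2})$ of $\E Y$.

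For the bias we use
\begin{equation}\label{e:rc}
\E\max_{c\le T}\Big\|\sum_{c'<c}\Delta_{c'}X\,\Delta_{c'}X^\top-\int_0^{t_c}a(t,X(t))\,dt\Big\|=O(T^{-1/2}).
\end{equation}
For the martingale part of $X$, this is Doob's inequality applied to martingale differences with second moments $O(T^{-2})$. The drift is handled by $\sum_c|\int_{t_c}^{t_{c+1}}b|^2\le T^{-1}\int_0^1|b|^2$ and the Cauchy--Schwarz inequality.

The function $\bar F$ is Lipschitz in $t$ with a deterministic constant. Summation by parts and \eqref{e:rc} therefore allow us to replace $\Delta_cX_i\Delta_cX_j^\top$ in $Y$ by $\int_{t_c}^{t_{c+1}}a_{ij}\,dt$, at an expected cost $O(T^{-1/2})$. This step does not require $\bar F$ to be adapted. Replacing $\bar F(t_c)$ by $F(t)$ costs $C(T^{-1}+\E\|\bar X-X\|_{L^2})=O(T^{-1/2})$. This proves \eqref{e:approx} for $\widehat\rho_*$.

For $\widehat\rho_k$, apply the same covariance inequality and Lipschitz bound to the bounded variables $\Phi(\bar X_l)$ and $\Phi(\bar X_i)\otimes\Phi(\bar X_j)$. The last assertion follows because the $\widehat\rho_k$ are nonincreasing in $k$ and only finitely many $\rho_k$ exceed $\rho_*+\tau$.
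\end{proof}

\section{Illustrative examples}\label{s:x}

In all examples the features are scalar and $X(0)=0$.

\begin{Example}[Nonlinear interaction]
Consider the coupled oscillators
\[
dX_l=\mu\sum_j\sin(X_j-X_l)\,dt+dW_l,\qquad l=1,\ldots,L,
\]
where the standard Brownian motions $W_l$ have a common instantaneous correlation $\theta\in[0,1)$. The operator $\fC$ is compact exactly when $\theta=0$. For every $\mu$, both floors equal $(L-1)\theta$, and kernel CCA has a complete system of canonical variables.
\end{Example}

\begin{Example}[A component seen only by kernel CCA]
Let $L=2$ and $X_l(t)=\mu Z\varepsilon_lt+W_l(t)$, with $(W_1,W_2)$ as in the Introduction. Here $Z$ is uniform on $\{0,1\}$, the $\varepsilon_l$ are symmetric signs, and $Z,\varepsilon_1,\varepsilon_2,(W_1,W_2)$ are independent. Both floors equal $\theta$. The drift adds to the variances of linear scores but not to their cross-covariances, so $\rho_k^F=\theta$ for all $k$. In contrast, the indicators $1\{|X_l(1)|>\mu/2\}$ tend to $Z$ as $\mu\to\infty$, so $\rho_1\to1$. For large $\mu$, kernel CCA thus has an isolated eigenvalue above the floor, while functional CCA has none.
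\end{Example}

\begin{Example}[No isolated eigenvalues]\label{ex:band}
Let $L=2$, $b=0$, $a_{11}=a_{22}=1$ and $a_{12}=\theta\sin x_1$, with $0<\theta<1$. Each feature is a Brownian motion and $\bar a_{12}=0$, so $\fC^F=0$. Taking $h_1$ proportional to $\sin X_1(1)$ and $h_2=1$ in \eqref{e:floor} gives $\rho_*\ge\theta\sqrt{(1-e^{-2})/2}$. The top of $\sigma(\fR_t)$ is continuous in $t$ and vanishes at $t=0$. For $L=2$ the spectra are symmetric about zero, so $\ess(\fC)=[-\rho_*,\rho_*]$. By \eqref{e:rep}, $\langle g,\fC g\rangle=\int_0^1\langle\phi_t,\fR_t\phi_t\rangle\,dt\le\rho_*\|g\|^2$. Hence this interval is the whole spectrum.
\end{Example}

\begin{Example}[The role of Assumption \ref{a3}]\label{ex:vol}
Let $L=2$, $b=0$, $a_{12}=0$, $a_{22}=1$ and $a_{11}=2+\tanh x_2$. Then $\fR_t=0$ for all $t$. However, the quadratic variation of $X_1$ determines the path $X_2$, so $1$ is an eigenvalue of $\fC$ of infinite multiplicity. Thus Theorem \ref{t:main} fails without Assumption \ref{a3}.
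\end{Example}

\section{Concluding remarks}\label{s:c}

Within the class studied here, compactness is exceptional, since any instantaneous correlation between the features destroys it. Under Assumptions \ref{a1}--\ref{a3}, the resulting essential spectrum has an exact description, and its top can be estimated from dense repeated measures. This gives a benchmark for choosing components. Correlations above $\rho_*$ are isolated eigenvalues. The level $\rho_*$ itself is approached by scores that tend weakly to zero, and such scores are asymptotically uncorrelated with every fixed characteristic of a unit, including its group.

Our results do not cover jumps, measurement error or general drifts of linear growth, and Theorem \ref{t:est} gives no rate. It also remains open to describe the essential spectrum when the volatility of one feature reveals only a part of another.

\end{document}
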